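\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tstem}{\tau_{\mathsf{stem}}}
\newcommand{\tloop}{\tau_{\mathsf{loop}}}
\newcommand{\Nodes}{\mathcal{N}}

\title{A Cutoff for Linear Template Synthesis\\ over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of invariants and termination arguments from linear
templates when the program variables are integers. Whether a template
constraint has a solution is undecidable. We show that there is nevertheless a
sound synthesis method that always halts and that succeeds whenever the given
template has a solution. It rests on a cutoff theorem: a constraint that can be
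solved on one box of fourfold exponential size can be solved on all integer
points, provided that linear inequalities may be replaced by lexicographic ones
with algebraic coefficients. For safety, this covers every linear template and
every program in linear integer arithmetic. For the termination of lasso
programs, it covers linear ranking functions with any given number of
supporting inequalities, provided that the lower bound of the ranking function
follows from the loop and from non-decreasing invariants. We prove that for
loops with branching this proviso cannot simply be dropped.
\end{abstract}

\section{Introduction}

A standard way to find a correctness proof is to fix its shape, the
\emph{template}, and to solve for its coefficients. For programs over the reals
this is well understood. Linear ranking functions are found by linear
programming~\cite{PR}. Invariants with a given number of linear inequalities,
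alone or in support of a ranking function, are found by non-linear constraint
solving~\cite{BMS,CSS}. These methods halt, and they succeed whenever the
template has a solution.

This paper is about programs over the integers. Our starting point is the work
of Heizmann, Hoenicke, Leike and Podelski~\cite{HHLP} on \emph{lasso programs},
which consist of a stem and a loop. They synthesize a linear ranking function
together with one supporting inequality, using only linear constraints. Over
the reals their method is complete if the inequality is non-decreasing. Over
the integers it is not, and they identify the obstacle. One can replace the
stem and the loop by their integer hulls. But the polyhedron that matters is
the intersection of the loop with the invariant, and the invariant is unknown.
Figure~\ref{fig:round} shows a program on which integer hulls do not help.

\begin{figure}[t]
\begin{minipage}{5cm}
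\begin{verbatim}
y := 1;
while( x >= 0 ) {
    x := x - y;
    y := ceil(y / 3);
}
\end{verbatim}
\end{minipage}
\begin{minipage}{6.5cm}
$\begin{array}{ll}
\tstem: & y'=1\\[1mm]
\tloop: & x\ge0\ \land\ x'=x-y\\
        & {}\land\ y\le 3y'\le y+2
\end{array}$
\end{minipage}
\caption{The program $P_{\mathsf{round}}$. Over the integers it has the ranking
function $x$ with supporting invariant $y\ge1$. Both relations equal their
integer hulls, and over the reals they admit an infinite execution, with
$y=1,\frac13,\frac19,\dots$ from $x=2$.}
\label{fig:round}
\end{figure}

The same obstacle arises for every template in which unknown coefficients
multiply integer variables. One can enumerate rational coefficients, or search
for them more cleverly, as Bradley, Manna and Sipma do for integer
loops~\cite{BMSint} and Chini and Furbach do for Petri nets~\cite{CF}. The
difficulty is to know when to stop. It looks insurmountable, because the
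solvability of template constraints is undecidable
(Section~\ref{sec:examples}).

However, a verifier need not decide whether the template has a solution. It is
enough that it either proves the program correct or shows that the template has
no solution. We show that one of the two can always be done. Our results are as
follows.

\begin{itemize}
\item \emph{Cutoff} (Theorem~\ref{thm:cutoff}). If a template constraint can be
solved on the integer points of one box of fourfold exponential size, then it
can be solved on every box. It then has a \emph{limit solution}, which is valid
at all integer points and uses lexicographic inequalities with algebraic
coefficients. On a box the constraint is linear in the unknowns.
\item \emph{Termination} (Theorem~\ref{thm:term} and
Corollary~\ref{cor:term}). Given a lasso program and a number $k$, a sound
method that always halts proves termination whenever there is a linear ranking
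function supported by $k$ arbitrary linear inequalities and any number of
non-decreasing ones. Only the non-decreasing ones may be used for the lower
bound of the ranking function. This includes the integer version of the class
considered in~\cite{HHLP}.
\item \emph{Safety} (Theorem~\ref{thm:safety}). Given verification conditions
in linear integer arithmetic and linear templates for the invariants, an
algorithm either refutes the templates or returns invariants of the same shape,
with lexicographic inequalities in place of linear ones.
\item \emph{A limit} (Theorem~\ref{thm:limit}). If the loop may branch and the
lower bound may use one arbitrary inequality, then no sound method that always
halts is complete.
\end{itemize}

To our knowledge, this is the first halting and complete method over the
integers for invariant templates whose coefficients are all unknown and
unbounded. Decision procedures were known for linear ranking functions without
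an unknown invariant~\cite{BG}, and for templates in which only the constant
terms are unknown; these stay within Presburger arithmetic
(see~\cite{Monniaux}). Ben-Amram~\cite{BenAmram} proves lower bounds for lasso
programs and points out how little is known for invariants with a given number
of conjuncts. If that number is not bounded, the existence of linear invariants
is undecidable~\cite{Monniaux,Shoham}. So is the termination of conjunctive
integer loops~\cite{Karimov,ZZG}.

The proof of the cutoff theorem builds on ideas from integer programming.
Slicing a convex set along a flat direction is due to Lenstra~\cite{Lenstra}.
Khachiyan and Porkolab~\cite{KP} treat a convex set that lies in an irrational
hyperplane by passing to the rational part of the hyperplane. Expanding a
vector into terms of decreasing magnitude is familiar from Frank and
Tardos~\cite{FT}. These works concern one given instance. Decision procedures
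for families of instances are known when the right-hand side varies~\cite{ES}
or when the matrix depends on one parameter~\cite{BGW}. In our setting the
whole matrix varies. We pass to limits of the family and choose a
\emph{generic} limit, so that its hyperplanes contain no integer points by
accident.

\section{Preliminaries: Real and Integer Geometry}\label{sec:prelim}

For $x\in\RR^n$ we write $\hat x=(x,1)$. The \emph{box} $N$ is the set
$\ZZ^n\cap[-N,N]^n$.

The size of the input is $\ell\ge2$, and all dimensions are polynomial in
$\ell$. The letter $E$ stands for a positive integer that depends only on
$\ell$ and is at most $2^{\ell^{O(1)}}$. Different occurrences may denote
different integers. Note that $E^{\ell^{O(1)}}$ is again of the form $E$. The
letters $K$, $H$ and $R$ denote numbers that are at least~$2$.

\paragraph{Quantifier Elimination.}
A quantifier-free formula over the reals, or the set it defines, has
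\emph{complexity} $(K,H)$ if it uses at most $K$ polynomials of degree at most
$E$ whose coefficients are integers of absolute value at most $H$. Prefixing
such a formula with a bounded number of quantifier blocks defines a set of
complexity $(K^E,H^E)$ \cite[Theorem~14.16]{BPR}. It matters below that the
bound on the number of polynomials does not depend on $H$, and that the bounds
on degrees and coefficients do not depend on $K$.

\paragraph{Flatness.}
There is an integer $\omega=O(n^2)$ with the following property~\cite{KL}. If
$1\le r\le n$ and $C\subseteq\RR^r$ is a bounded convex set with non-empty
interior and without integer points, then there is a non-zero $y\in\ZZ^r$ with
$\sup_{z\in C}y\cdot z-\inf_{z\in C}y\cdot z\le\omega$.

\paragraph{Flats.}
A \emph{flat} is a non-empty set $\Lambda$ that consists of the integer points
of a rational affine subspace of $\RR^n$. It is the image of an affine
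bijection $\pi_\Lambda:\ZZ^r\to\Lambda$, which we extend to $\RR^r$. We call
$r$ the \emph{rank}. A flat that is properly contained in $\Lambda$ has smaller
rank. We fix $\pi_\Lambda$ so that the largest absolute value of its
coefficients is least, and call this value the \emph{height} of $\Lambda$.
Suppose that $\Lambda$ has height at most $H$, and impose linear equations with
integer coefficients bounded by $H$ on $x$ or on $\pi_\Lambda^{-1}(x)$. By the
standard bounds for linear Diophantine systems~\cite{Schrijver}, the result is
empty or a flat of height at most $H^E$.

\paragraph{Integer Points in Convex Sets.}
It is decidable whether a convex subset of $\RR^n$, given by a first-order
formula over the reals with integer coefficients, contains an integer
point~\cite{KP}.

\section{Lasso Programs and Template Constraints}

\begin{definition}[Lasso Program]
A \emph{lasso program} $P=(\tstem,\tloop)$ is a pair of relations on integer
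vectors. Each is given by a Boolean combination of linear inequalities with
integer coefficients, possibly with existentially quantified auxiliary integer
variables. An \emph{execution} is a sequence $x_0,x_1,\dots$ with
$\tstem(x_0,x_1)$ and $\tloop(x_t,x_{t+1})$ for $t\ge1$. The program
\emph{terminates} if all executions are finite.
\end{definition}

The programs of~\cite{HHLP} are the \emph{conjunctive} ones, whose relations
are conjunctions of inequalities. We also allow branching and division by
constants.

\paragraph{Invariants and Ranking Functions.}
A predicate $I$ is an \emph{inductive invariant} if
$\tstem(x,x')\to I(x')$ and $I(x)\land\tloop(x,x')\to I(x')$ hold for all
integer vectors. An affine function $f$ is a \emph{linear ranking function with
supporting invariant $I$} if, in addition, there is a $\delta>0$ such that
$I(x)\land\tloop(x,x')$ implies $f(x)\ge0$ and $f(x)-f(x')\ge\delta$. As
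in~\cite{HHLP}, an inductive invariant $s\cdot\hat x\ge0$ is
\emph{non-decreasing} if $\tloop(x,x')$ implies
$s\cdot\hat x'\ge s\cdot\hat x$. The coefficients of invariants and ranking
functions are real numbers.

\begin{definition}[Template Constraint]
A \emph{template constraint} $\varphi(c,x)$ is a Boolean combination of atoms
\[
a_j(c)\cdot\hat x\ \ge\ 0\qquad(j=1,\dots,p),
\]
where each $a_j:\RR^m\to\RR^{n+1}$ is an affine map with integer coefficients
and $n\ge1$. A vector $c\in\RR^m$ is a \emph{solution} if $\varphi(c,x)$ holds
for all $x\in\ZZ^n$. It is a \emph{solution on the box $N$} if $\varphi(c,x)$
holds for all $x$ in that box.
\end{definition}

The size $\ell$ of $\varphi$ is its length in binary; we assume
$n,m,p\le\ell$. We write $\sgn_c(x)\in\{-,0,+\}^p$ for the vector of signs of
the numbers $a_j(c)\cdot\hat x$. It determines the truth value of
$\varphi(c,x)$. A sign vector is \emph{forbidden} if it makes $\varphi$ false.

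\paragraph{Lexicographic Inequalities.}
As $h$ tends to infinity, the inequality $hx+y\ge0$ converges pointwise to
$(x,y)\ge_{\mathrm{lex}}(0,0)$. In general, a \emph{lexicographic inequality}
says that a tuple of affine terms is zero or that its first non-zero entry is
positive. We describe such limits for all atoms at once by a tuple
\[
\theta=(\theta_{j,i})_{1\le j\le p,\ 0\le i\le n}\in\RR^D,
\qquad \theta_{j,i}\in\RR^{n+1},\qquad D=p(n+1)^2 .
\]
The $j$th entry of $\sgn_\theta(x)$ is the sign of the first non-zero number
among $\theta_{j,0}\cdot\hat x,\dots,\theta_{j,n}\cdot\hat x$, or $0$ if there
is none. For every $\sigma$, the sets $\{x\in\RR^n\mid\sgn_c(x)=\sigma\}$ and
$\{x\in\RR^n\mid\sgn_\theta(x)=\sigma\}$ are convex.

We say that $c$ is \emph{$\varepsilon$-close} to $\theta$ if there are weights
$\lambda_{j,i}>0$ such that, for all $j$,
\[
a_j(c)=\sum_{i=0}^n\lambda_{j,i}\,\theta_{j,i}
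\qquad\text{and}\qquad
\lambda_{j,i+1}\le\varepsilon\lambda_{j,i}\quad(0\le i<n).
\]

\begin{definition}[Limit Solution]
A tuple $\theta$ is a \emph{limit solution} of $\varphi$ if
\begin{itemize}
\item for every $\varepsilon>0$ some $c$ is $\varepsilon$-close to $\theta$,
and
\item there is no $x\in\ZZ^n$ for which $\sgn_\theta(x)$ is forbidden.
\end{itemize}
\end{definition}

\section{The Box Method}\label{sec:method}

The method does not use Farkas' Lemma. It removes the universal quantifier by
instantiating it at all points of a box. The radius of the box is
\[
N(\ell)=2^{2^{2^{2^{\ell^{\kappa}}}}},
\]
where $\kappa$ is the absolute constant of Theorem~\ref{thm:cutoff}. We
describe the method for termination here and turn to safety in
Section~\ref{sec:complete}.

Let $P$ be a lasso program, $k$ a number, and $G$ a finite set of affine terms
with integer coefficients. The elements of $G$ are candidates for quantities
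that stay non-negative. The proof of Corollary~\ref{cor:term} shows how to
compute a suitable $G$ from $P$. We use the templates
\[
I(x)\ \equiv\ \bigwedge_{i=1}^k s_i\cdot\hat x\ge0,
\qquad\qquad
f(x)=\sum_{g\in G}\alpha_g\,g(x)
\]
with unknown vectors $s_i$ and unknown numbers $\alpha_g$. We require
$\alpha_g\ge0$ for all $g\in G$, and
\begin{align}
\tstem(x,x')&\ \to\ I(x'),\tag{$\varphi_1$}\\
I(x)\land\tloop(x,x')&\ \to\ I(x'),\tag{$\varphi_2$}\\
I(x)\land\tloop(x,x')&\ \to\ f(x)>f(x'),\tag{$\varphi_3$}\\
\alpha_g>0\land I(x)\land\tloop(x,x')&\ \to\ g(x)\ge0
\qquad(g\in G).\tag{$\varphi_4$}
\end{align}
The two relations occur only in premises, so their auxiliary variables become
universally quantified. The conjunction of these requirements is therefore a
template constraint $\varphi$, whose integer variables are $x$, $x'$ and the
auxiliary variables. We call a solution of $\varphi$ a
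\emph{$(k,G)$-argument} for $P$.

\begin{center}
\fbox{\begin{minipage}{11cm}
\textbf{The Box Method}
\begin{description}
\item[Input:] a lasso program $P$, a number $k$, a finite set $G$ of terms
\item[Output:] `terminating' or `no $(k,G)$-argument'
\end{description}
\begin{enumerate}
\item Build the template constraint $\varphi$, and let $\ell$ be its size.
\item Form the conjunction of its instances at all points of the box $N(\ell)$.
\item Answer `terminating' if this formula is satisfiable over the reals, and
`no $(k,G)$-argument' otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

The formula of Step~2 is a Boolean combination of at most $p(2N(\ell)+1)^n$
\emph{linear} inequalities in the $m$ unknowns. Enumerating the faces of this
hyperplane arrangement decides it in fourfold exponential time.

The negative answer is plainly correct. The positive answer needs a proof,
since the coefficients that were found may fail outside the box.

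\section{The Cutoff Theorem}

\begin{theorem}[Cutoff]\label{thm:cutoff}
There is an absolute constant $\kappa$ such that the following are equivalent
for every template constraint $\varphi$ of size $\ell$.
\begin{enumerate}
\item[(i)] $\varphi$ has a solution on the box $N(\ell)$.
\item[(ii)] $\varphi$ has a solution on every box.
\item[(iii)] $\varphi$ has a limit solution.
\item[(iv)] $\varphi$ has a limit solution whose entries are algebraic numbers.
\end{enumerate}
If they hold, a limit solution as in (iv) can be computed.
\end{theorem}

We need two lemmas. The first relates sequences of coefficient vectors to their
limits.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(a)] Every sequence in $\RR^m$ has a subsequence $(c_h)$ for which there
are a tuple $\theta$ and numbers $\varepsilon_h\to0$ such that $c_h$ is
$\varepsilon_h$-close to $\theta$.
\item[(b)] If $c_h$ is $\varepsilon_h$-close to $\theta$ and
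$\varepsilon_h\to0$, then for each $x\in\RR^n$ we have
$\sgn_{c_h}(x)=\sgn_\theta(x)$ for all large $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We treat one $j$ after the other. Put $v_h=a_j(c_h)$. If $v_h=0$ infinitely
often, pass to that subsequence, let all remaining $\theta_{j,i}$ be zero, and
choose their weights as small as needed. Otherwise pass to a subsequence on
which $v_h/\|v_h\|$ converges, and call the limit $\theta_{j,0}$. Write
$v_h=\lambda_h\theta_{j,0}+v'_h$ with $v'_h$ orthogonal to $\theta_{j,0}$. Then
$\lambda_h/\|v_h\|\to1$ and $\|v'_h\|/\lambda_h\to0$. Continue with $v'_h$ to
obtain $\theta_{j,1}$, and so on. Each step lowers the dimension of the space
that contains the remainders, so the remainder is zero after $n+1$ steps.

(b) In $a_j(c_h)\cdot\hat x=\sum_i\lambda_{j,i}\,(\theta_{j,i}\cdot\hat x)$,
the first non-zero term outweighs the others once $\varepsilon_h$ is small.
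\qed
\end{proof}

The second lemma controls the integer points on the hyperplanes of a limit. For
$\theta\in\RR^D$, let $U(\theta)$ be the smallest subspace of $\RR^D$ that
contains $\theta$ and is spanned by rational vectors. A vector $q\in\QQ^D$
satisfies $q\cdot\theta=0$ if and only if it is orthogonal to $U(\theta)$. In
particular, for $x\in\ZZ^n$,
\begin{equation}\label{eq:U}
\theta_{j,i}\cdot\hat x=0\quad\text{iff}\quad
v_{j,i}\cdot\hat x=0\ \text{ for all }v\in U(\theta).
\end{equation}
For non-empty $S\subseteq\RR^D$, let $\dim S$ be the largest transcendence
degree of $\QQ(\theta)$ over $\QQ$ for $\theta\in S$. A point of $S$ that
attains it is \emph{generic} in $S$.

\begin{lemma}\label{lem:generic}
Let $S\subseteq\RR^D$ be non-empty and of complexity $(K,H)$.
\begin{enumerate}
\item[(a)] The generic points $\theta$ of $S$ give at most $K^E$ different
spaces $U(\theta)$.
\item[(b)] Each of these spaces is spanned by integer vectors whose entries are
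bounded by $H^E$.
\item[(c)] For each generic $\theta$ there is a point $\theta'\in S$ with
algebraic entries and $U(\theta')=U(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we number the coordinates as $\theta_1,\dots,\theta_D$. Let
$\theta$ be generic, let $d=\dim S$, and let $u$ be a tuple of $d$
algebraically independent coordinates of $\theta$.

Consider a further coordinate $\theta_i$. The projection of $S$ to these $d+1$
coordinates has complexity $(K^E,H^E)$. Its interior is empty, because every
non-empty open set contains a point with algebraically independent coordinates.
Hence one of the non-zero polynomials that describe the projection, say $F_i$,
satisfies $F_i(u,\theta_i)=0$. As $u$ is algebraically independent, $F_i(u,Y)$
has positive degree in $Y$. If $\theta_i$ is the entry $u_j$ of $u$, put
$F_i=Y-u_j$.

(a) There are at most $K^E$ choices for the positions of $u$ and for
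$F_1,\dots,F_D$. Fix a choice. The field $\QQ(\theta)$ embeds into a fixed
algebraic closure of the field of rational functions in $d$ variables, with $u$
sent to the variables and $\theta_i$ sent to a root of $F_i$. There are at most
$E^D$ tuples of roots, and the tuple determines the rational linear relations
of $\theta$.

For (b) and (c) we first show that few specializations create new linear
relations. Let $\Delta\in\ZZ[u]$ be the product of the leading coefficients of
the $F_i$ with respect to $Y$. Each $\Delta\theta_i$ is a root of a monic
polynomial in $\ZZ[u][Y]$ of total degree at most $E$; let $A_i$ be its
companion matrix. Let $q\in\QQ^D$ with $q\cdot\theta\ne0$. Then
$\xi=\Delta\,(q\cdot\theta)$ is an eigenvalue of
\[
\sum_{i=1}^D q_i\;(\mathrm{Id}\otimes\dots\otimes A_i\otimes\dots\otimes
\mathrm{Id}).
\]
This matrix has at most $E^D$ rows, and its entries lie in $\QQ[u]$ and have
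degree at most $E$. Divide its characteristic polynomial by the largest
possible power of $Y$. The quotient still has the root $\xi\ne0$, and its
constant term $\gamma_q\in\QQ[u]$ is not zero. There is a number $\eta\le E$,
independent of $q$, that bounds the degrees of $\Delta$ and of
$\Delta\gamma_q$. For every ring homomorphism
$\psi:\QQ[\theta]\to\mathbb{C}$ we obtain
\begin{equation}\label{eq:special}
q\cdot\psi(\theta)=0\quad\text{implies}\quad\gamma_q(\psi(u))=0 .
\end{equation}

(b) Let $X$ be the set of all points $\psi(\theta)$, where $\psi$ is a
homomorphism from $\QQ[\theta]$ to $\overline{\QQ}$ with
$\psi(u)\in\{0,\dots,\eta\}^d$ and $\Delta(\psi(u))\ne0$. Every grid point with
$\Delta\ne0$ occurs as some $\psi(u)$, since $\QQ[\theta,1/\Delta]$ is integral
over $\QQ[u,1/\Delta]$.

A rational vector $q$ with $q\cdot\theta=0$ annihilates $X$. If
$q\cdot\theta\ne0$, then $\Delta\gamma_q$ does not vanish on the whole grid,
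and by~\eqref{eq:special} the vector $q$ does not annihilate $X$. The set $X$
is closed under Galois conjugation, so its span is defined over $\QQ$. Hence
this span is $U(\theta)$, up to extension of scalars.

Each coordinate of a point of $X$ is a root of a non-zero integer polynomial
$F_i(\psi(u),Y)$ of degree at most $E$ with coefficients bounded by $H^E$. Its
absolute logarithmic Weil height is thus at most $E\log H$. Choose a basis of
the span from $X$. The projective height of its vector of maximal minors is at
most $\log D!$ plus the sum of the heights of all entries
(see~\cite[Chapters~1 and~2]{BombieriGubler}), and hence at most $E\log H$. So
the coprime integer Pl\"ucker coordinates of $U(\theta)$ are bounded by $H^E$.
By Cramer's rule, $U(\theta)$ is spanned by vectors whose entries are zero or,
up to sign, Pl\"ucker coordinates.

(c) Let $S'$ consist of the points of $S$ that satisfy all polynomial equations
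over $\QQ$ that $\theta$ satisfies. The projection of $S'$ to the positions of
$u$ is semialgebraic over $\QQ$ and contains $u$. No non-zero rational
polynomial vanishes at $u$, so the projection contains a neighbourhood of $u$.
In it, choose a point $u'$ with algebraic entries such that each $u'_j$ has
degree greater than $\eta$ over $\QQ(u'_1,\dots,u'_{j-1})$. Then no non-zero
rational polynomial of degree at most $\eta$ vanishes at $u'$.

Take $\theta'\in S'$ above $u'$. Its entries are algebraic, because
$F_i(u',\theta'_i)=0$ and $\Delta(u')\ne0$. The assignment
$\theta\mapsto\theta'$ defines a ring homomorphism. It preserves all rational
linear relations, and by~\eqref{eq:special} it creates none. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cutoff}]
The implications (iv)$\Rightarrow$(iii) and (ii)$\Rightarrow$(i) are trivial,
and (iii)$\Rightarrow$(ii) follows from Lemma~\ref{lem:limit}(b). It is
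decidable whether a given algebraic $\theta$ is a limit solution. The first
condition is a sentence over the reals. The second says that finitely many
definable convex sets contain no integer point. So if (iv) holds, enumeration
finds an algebraic limit solution.

It remains to prove (i)$\Rightarrow$(iv). Let $M$ be an integer, which Step~4
will fix as a function of $\ell$. Suppose that $c^\circ$ is a solution on the
box $(n+1)M^2$. None of the bounds $E$ below depends on $M$ or $c^\circ$.

\medskip\noindent\emph{Step 1: Nodes and slices.}
A \emph{node} is a pair $\nu=(\sigma,\Lambda)$ of a forbidden sign vector and a
flat. It has the rank $r$ and the height of $\Lambda$. We put
\[
C_\nu(c)=\{z\in\RR^r\mid\sgn_c(\pi_\Lambda(z))=\sigma\}
\]
and define $C_\nu(\theta)$ in the same way. These sets are convex.

For $\rho\ge1$, a subset of $\RR^r$ is \emph{$\rho$-fat} if its intersection
with $[-\rho,\rho]^r$ contains an axis-parallel cube of side $1/\rho$. For
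$r=0$ this means that the set is non-empty. A $\rho$-fat set is $\rho'$-fat for
all $\rho'\ge\rho$. We call the node $\nu$ $\rho$-fat if $C_\nu(c^\circ)$ is.

Let $\nu$ be $M$-fat and of height at most $M$. The map $\pi_\Lambda$ sends the
integer points of $[-M,M]^r$ into the box $(n+1)M^2$. So
$C_\nu(c^\circ)\cap[-M,M]^r$ has no integer point, and in particular $r\ge1$.
By flatness there is a non-zero $y_\nu\in\ZZ^r$ such that $y_\nu\cdot z$ varies
by at most $\omega$ on this set. Let $b_\nu$ be the infimum of $y_\nu\cdot z$
on the set, rounded down, and let $b'_\nu$ be the supremum, rounded up. We fix
these data once for each such node. The \emph{slices} of $\nu$ are the nodes
\[
\bigl(\sigma,\ \pi_\Lambda(\{z\in\ZZ^r\mid y_\nu\cdot z=b\})\bigr),
\qquad b\in\ZZ,\quad b_\nu\le b\le b'_\nu,
\]
where empty sets are omitted. There are at most $\omega+3$ slices, and they
have smaller rank than $\nu$.

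If $\nu$ is even $R$-fat for some $R\le M$, these data are small. The cube of
side $1/R$ gives $\|y_\nu\|_1\le\omega R$. Since the cube lies in $[-R,R]^r$,
we also get $|b_\nu|,|b'_\nu|\le\omega R^2+\omega+1$.

\medskip\noindent\emph{Step 2: The construction at scale $R$.}
Let $R\le M$ and $T=(D+1)n$. For $t=0,\dots,T$ we define a set of nodes
$\Nodes_t$, a formula $\Psi_t(c,\rho)$ and a set $S_t\subseteq\RR^D$. The
\emph{closure} of a set of nodes is its least superset that contains the slices
of each of its $R$-fat members.
\begin{itemize}
\item $\Nodes_0$ is the closure of the set of all nodes $(\sigma,\ZZ^n)$.
\item $\Psi_t(c,\rho)$ is the conjunction, over $\nu\in\Nodes_t$, of the
following conditions.
\begin{itemize}
\item If $\nu$ is $R$-fat: all $z\in C_\nu(c)\cap[-\rho,\rho]^r$ satisfy
$b_\nu\le y_\nu\cdot z\le b'_\nu$.
\item If $\nu$ is not $R$-fat: the set $C_\nu(c)$ is not $\rho$-fat.
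\end{itemize}
\item $S_t$ is the set of all $\theta$ such that for every $\rho\ge1$ some $c$
satisfies $\Psi_t(c,\rho)$ and is $(1/\rho)$-close to $\theta$.
\item $\Nodes_{t+1}$ is the closure of the set that consists of $\Nodes_t$ and
all \emph{sections}
\[
\bigl(\sigma,\ \{x\in\Lambda\mid\theta_{j,i}\cdot\hat x=0\}\bigr),
\]
where $(\sigma,\Lambda)\in\Nodes_t$, the point $\theta$ is generic in $S_t$,
and $j,i$ are arbitrary. Empty sets are omitted; the others are flats
by~\eqref{eq:U}. If $S_t$ is empty, there are no sections.
\end{itemize}
The formula $\Psi_t(c,\rho)$ becomes stronger as $t$ or $\rho$ grows. In
particular, $S_0\supseteq S_1\supseteq\dots\supseteq S_T$. The construction is
defined as long as all heights stay at most $M$, which we check next.

\medskip\noindent\emph{Step 3: The size of the construction.}
Let $K_t=|\Nodes_t|+2$. Let $H_t\ge R$ bound the heights of the nodes in
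$\Nodes_t$ and the data $y_\nu,b_\nu,b'_\nu$ of the $R$-fat ones.

Slices can be nested at most $n$ times. By Step~1, taking a closure therefore
multiplies the number of nodes by at most $E$ and replaces a bound $H\ge R$ by
$H^E$. Thus $K_0\le E$ and $H_0\le R^E$.

Eliminate the quantifiers in each conjunct of $\Psi_t$ separately, and then
those in the definition of $S_t$. This shows that $\Psi_t$ and $S_t$ have
complexity $(K_t^E,H_t^E)$. The degrees do not grow with $t$, because each
$\Psi_t$ is built directly from the nodes. By Lemma~\ref{lem:generic}(a,b)
and~\eqref{eq:U}, there are at most $K_t^E$ sections, each of height at most
$H_t^E$. Hence $K_{t+1}\le K_t^E$ and $H_{t+1}\le H_t^E$, with $E$ independent
of $t$. As $T$ is polynomial in $\ell$,
\[
K_T\le2^E\qquad\text{and}\qquad H_T\le R^E .
\]
The first bound does not depend on $R$.

The set of $\rho$ for which $\Psi_T(c,\rho)$ is satisfiable is described by
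univariate integer polynomials with coefficients bounded by $R^E$. Their roots
have absolute value at most $R^E+1$, and beyond the roots their signs are
constant. So there is an integer $e$ with $2\le e\le E$, depending only on
$\ell$, such that the following holds whenever $R^e\le M$. All heights are at
most $R^e$, so that the construction is defined, and
\begin{equation}\label{eq:jump}
\exists c\ \Psi_T(c,R^e)\qquad\text{implies}\qquad
\forall\rho\ge1\ \ \exists c\ \Psi_T(c,\rho).
\end{equation}

\medskip\noindent\emph{Step 4: A stable scale.}
Let $\mathcal F_t(R)$ be the set of $R$-fat nodes of $\Nodes_t$ in the
construction at scale $R$, and let
\[
v(R)=\bigl(|\mathcal F_0(R)|,\dots,|\mathcal F_T(R)|\bigr).
\]
By Step~3 this vector takes at most $L\le2^E$ values, where $L$ depends only on
$\ell$. We put
\[
R_i=2^{e^i}\qquad\text{and}\qquad M=R_{L+1}.
\]
Then $R_i^e=R_{i+1}$, so the construction is defined at the scales
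$R_0,\dots,R_L$. Moreover $(n+1)M^2\le 2^{2^{2^E}}\le N(\ell)$ for a suitable
constant $\kappa$.

Compare the scales $R_i$ and $R_{i+1}$, where $i<L$. Suppose that the sets
$\mathcal F_{t'}$ agree for all $t'<t$. By induction, so do $\Nodes_{t'}$,
$\Psi_{t'}$ and $S_{t'}$. The two versions of $\Nodes_t$ are then closures of
the same set. Every $R_i$-fat node is $R_{i+1}$-fat, and its slices do not
depend on the scale. Therefore
$\mathcal F_t(R_i)\subseteq\mathcal F_t(R_{i+1})$. It follows that either all
the sets $\mathcal F_t$ agree, or $v(R_{i+1})$ is lexicographically greater
than $v(R_i)$.

The second case cannot occur for all $i<L$. Choose an $i$ for which the first
case occurs, and work from now on at the scale $R=R_i$. A node of $\Nodes_T$
that is not $R$-fat is then not $R^e$-fat either. Together with Step~1 and
$R^e\le M$, this shows that $\Psi_T(c^\circ,R^e)$ holds. By~\eqref{eq:jump}
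there are vectors $c_h$ with $\Psi_T(c_h,h)$ for $h=1,2,\dots$.
Lemma~\ref{lem:limit}(a) now shows that $S_T$ is not empty.

\medskip\noindent\emph{Step 5: A limit solution.}
We have $D\ge\dim S_0\ge\dots\ge\dim S_T\ge0$. Since $T=(D+1)n$, there is a $t$
with $\dim S_t=\dots=\dim S_{t+n}$. A generic point of $S_{t+n}$ is thus
generic in each of $S_t,\dots,S_{t+n}$. By Lemma~\ref{lem:generic}(c) there is
an algebraic $\theta\in S_{t+n}$ with the same space $U$ as this point.
By~\eqref{eq:U}, it defines the same sections. We show that $\theta$ is a limit
solution. The first condition holds by the definition of $S_{t+n}$.

Suppose that $\sigma=\sgn_\theta(x)$ is forbidden for some $x\in\ZZ^n$. Say
that a node \emph{covers} $x$ if it has the form $(\sigma,\Lambda)$ with
$x\in\Lambda$. The node $(\sigma,\ZZ^n)$ does. Let $t\le t'\le t+n$, and let
$\nu=(\sigma,\Lambda)$ be a node of least rank in $\Nodes_{t'}$ that covers
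$x$. Put $z=\pi_\Lambda^{-1}(x)$, so that $z\in C_\nu(\theta)$. Choose vectors
$c_h$ that satisfy $\Psi_{t'}(c_h,h)$ and are $(1/h)$-close to $\theta$. By
Lemma~\ref{lem:limit}(b), each point of $C_\nu(\theta)$ lies in $C_\nu(c_h)$
for all large $h$.

If $\nu$ were $R$-fat, we would get $b_\nu\le y_\nu\cdot z\le b'_\nu$. A slice
of $\nu$ would then cover $x$, contrary to the choice of $\nu$. So $\nu$ is not
$R$-fat, and $C_\nu(c_h)$ is not $h$-fat for any $h$.

It follows that $z$ is not an interior point of $C_\nu(\theta)$ in $\RR^r$.
Otherwise $C_\nu(\theta)$ would contain a cube. For large $h$ the convex set
$C_\nu(c_h)$ would contain the vertices of this cube, and would be $h$-fat.

Consider the affine functions
$w\mapsto\theta_{j,i}\cdot(\pi_\Lambda(w),1)$ on $\RR^r$. If each of them were
either identically zero or non-zero at $z$, their signs would be constant near
$z$, and $z$ would be an interior point. So one of them vanishes at $z$ without
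being identically zero. The corresponding section covers $x$ and has smaller
rank than $\nu$. In particular, $\nu$ has positive rank. If $t'<t+n$, the
section belongs to $\Nodes_{t'+1}$.

Thus the least ranks of covering nodes in $\Nodes_t,\dots,\Nodes_{t+n}$ are
$n+1$ strictly decreasing numbers in $\{1,\dots,n\}$. This is impossible, so
$\theta$ is a limit solution. \qed
\end{proof}

The theorem also gives an algorithm that need not know $\kappa$. Test the boxes
$1,2,3,\dots$, and in parallel enumerate algebraic candidates for a limit
solution. Exactly one of the two searches ends, with an unsolvable box or with
a limit solution.

\section{Soundness and Completeness of the Box Method}\label{sec:complete}

We use completeness in the following sense: the method succeeds on every
program that has a correctness argument of the prescribed form. It may succeed
on other correct programs too, so it does not decide whether such an argument
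exists.

\begin{theorem}[Termination]\label{thm:term}
The box method answers `terminating' whenever $P$ has a $(k,G)$-argument.
Whenever it gives this answer, $P$ terminates.
\end{theorem}

\begin{proof}
A $(k,G)$-argument is a solution on every box. This proves the first claim.

Suppose that the answer is `terminating'. By Theorem~\ref{thm:cutoff} there is
a solution on every box. Call $\{g\in G\mid\alpha_g>0\}$ the support of a
solution. Some support $G_0$ occurs on arbitrarily large boxes.

Assume that $x_0,x_1,\dots$ is an infinite execution. For each $t\ge1$, choose
a solution with support $G_0$ on a box that contains the transitions up to
$x_{t+1}$, together with values for their auxiliary variables. By
$(\varphi_1)$ and $(\varphi_2)$, its predicate $I$ holds at $x_1,\dots,x_t$. By
$(\varphi_4)$, the vector $(g(x_t))_{g\in G_0}$ consists of natural numbers.

By Dickson's Lemma there are $1\le t<t'$ with $g(x_t)\le g(x_{t'})$ for all
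$g\in G_0$. The function $f$ of the solution chosen for $t'$ therefore
satisfies $f(x_t)\le f(x_{t'})$. This contradicts $(\varphi_3)$. \qed
\end{proof}

We now remove the set $G$ from the input.

\begin{corollary}\label{cor:term}
There is an algorithm that takes a lasso program $P$ and a number $k$, always
halts, and accepts only terminating programs. It accepts whenever $P$ has a
linear ranking function $f$ with a supporting invariant $I_1\land I_2$ such
that
\begin{itemize}
\item $I_1$ is a conjunction of any number of non-decreasing linear invariants,
\item $I_2$ is a conjunction of $k$ linear inequalities, and
\item $I_1(x)\land\tloop(x,x')$ implies $f(x)\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
A set definable in Presburger arithmetic is, effectively, a finite union of
sets $b+\NN p_1+\dots+\NN p_r$~\cite{GS}. An affine function is non-negative on
it if and only if it is non-negative at each base $b$ and its linear part is
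non-negative at each period $p_i$. These functions form a rational polyhedral
cone, for which we can compute integer generators.

Apply this to the set of targets of $\tstem$ and to the set of differences
$x'-x$ with $\tloop(x,x')$. It shows that the non-decreasing invariants form a
computable rational polyhedral cone. Let $J$ be the conjunction of its
generators, and let $k'$ be their number. Then $J$ is an inductive invariant
that implies every non-decreasing one. Next, let $G$ be a set of integer
generators for the cone of affine functions that are non-negative on
$\{x\mid J(x)\land\exists x'\,\tloop(x,x')\}$. Run the box method on
$(P,k+k',G)$.

Let $f$, $I_1$ and $I_2$ be as in the statement. Since $J$ implies $I_1$, the
predicate $J\land I_2$ is an inductive invariant under which $f$ decreases, and
$f$ is a non-negative combination of $G$. This is a $(k+k',G)$-argument, so
Theorem~\ref{thm:term} applies. \qed
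\end{proof}

The case $k=0$ already contains the integer version of the class
of~\cite{HHLP}. For that case one could also combine $J$ with the method
of~\cite{BG}. The cutoff theorem is needed for $k\ge1$, where the invariant is
not computed in advance.

For safety no side condition is needed. A \emph{verification condition} is a
Boolean combination of linear inequalities with integer coefficients and of
unknown predicates, each applied to a tuple of distinct variables. It is
\emph{valid} under an interpretation of the predicates if it holds for all
integer values of the variables. The usual conditions for inductive invariants
of a control flow graph have this form, and so do systems of constrained Horn
clauses. A \emph{linear template} for a predicate is a fixed Boolean
combination of inequalities $s_i\cdot\hat x\ge0$ with unknown real vectors
$s_i$.

\begin{theorem}[Safety]\label{thm:safety}
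There is an algorithm that takes a verification condition and a linear template
for each unknown predicate, always halts, and does one of the following.
\begin{itemize}
\item It reports correctly that no real coefficients make the condition valid.
\item It returns an interpretation under which the condition is valid. This
interpretation arises from the templates by replacing each inequality with a
lexicographic inequality that has algebraic coefficients.
\end{itemize}
Which of the two it does is determined in fourfold exponential time.
\end{theorem}

\begin{proof}
Substituting the templates gives a template constraint $\varphi$ of polynomial
size. Test it on the box $N(\ell)$, as in Section~\ref{sec:method}. If it has
no solution there, make the report. Otherwise compute an algebraic limit
solution $\theta$ by Theorem~\ref{thm:cutoff}.

An inequality $s_i\cdot\hat x\ge0$ of a template gives one atom of $\varphi$
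for each occurrence of its predicate, and $\theta$ interprets each of these
atoms by a lexicographic inequality. We check that the interpretations agree.
Let $c_h$ be $(1/h)$-close to $\theta$, and let $s_{i,h}$ be the value of $s_i$
in $c_h$. By Lemma~\ref{lem:limit}(b), each of the atoms is true under $\theta$
exactly when its argument tuple $x$ satisfies $s_{i,h}\cdot\hat x\ge0$ for all
large $h$. This depends only on $x$, and not on the occurrence. So we take the
lexicographic inequality of any one occurrence and set the variables outside
its argument tuple to zero. The resulting interpretation makes the condition
valid, because no integer point has a forbidden sign vector. \qed
\end{proof}

\section{Examples}\label{sec:examples}

The program $P_{\mathsf{round}}$ of Figure~\ref{fig:round} falls under
Corollary~\ref{cor:term} with $k=1$. Its ranking function $x$ is bounded by the
loop condition. Its invariant $y\ge1$ is not non-decreasing, and it is
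inductive only because $y'$ is an integer. The program
$P_{\mathsf{nonIntegral2}}$, which is the counterexample to completeness over
the integers in~\cite{HHLP}, falls under the case $k=0$, with ranking function
$x$ and invariant $2y-z\ge0$.

The next example shows why limits appear. A program starts in the state
$(x,y)=(0,0)$. In each step it either increments $y$, or increments $x$ and
gives $y$ an arbitrary value. We want to show that $(0,-1)$ is unreachable. All
states with $x=1$ are reachable, so a linear inequality that holds on all
reachable states cannot mention $y$. Hence no conjunction of linear
inequalities proves the claim. On the box $N$, however, the inequality
$(N+1)x+y\ge0$ is a solution. Its limit is the inductive invariant
$(x,y)\ge_{\mathrm{lex}}(0,0)$, which does prove the claim.

Exact solutions behave quite differently. A solution of the template constraint
$\neg(x<c_1<x+1)$ has $c_1\in\ZZ$. Given this, the constraint
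$x=c_1\to x\cdot c_2=c_3$ expresses $c_1c_2=c_3$. So the existence of a
solution is undecidable, by the negative answer to Hilbert's tenth
problem~\cite{Matiyasevich}. This does not conflict with
Theorem~\ref{thm:cutoff}. On a given box both constraints are met by any large
$c_1$, and a limit solution may let $c_1$ tend to infinity.

The same constraints show that every cutoff must be large. Consider
\[
c_0=2\ \land\ \bigwedge_{i<j}\bigl(x=c_i\to x\cdot c_i=c_{i+1}\bigr)
\ \land\ x\ne c_j .
\]
Its size is polynomial in $j$. The values $c_i=2^{2^i}$ are a solution on every
box $N<2^{2^j}$. On the box $2^{2^j}$ these values are forced, and the last
conjunct fails. So a cutoff must be at least doubly exponential.

\section{Ranking Functions Bounded by an Arbitrary Invariant}

Corollary~\ref{cor:term} does not let the lower bound of $f$ depend on $I_2$.
The loop $x'=x+1$, started at $0$, shows why the box method needs a restriction
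of this kind. On the box $N$ it has the invariant $x\le N$ and the ranking
function $N-x$, and yet it does not terminate. For loops with branching, no
other method can handle arbitrary lower bounds either.

\begin{theorem}\label{thm:limit}
Consider lasso programs whose loop may contain disjunctions. There is no
algorithm that always halts, accepts only terminating programs, and accepts
every program that has a linear ranking function with a supporting invariant
consisting of one linear inequality.
\end{theorem}

\begin{proof}
It is undecidable whether a system of equations of the forms $z_a=1$,
$z_a+z_b=z_c$ and $z_az_b=z_c$ has a solution
$z\in\NN^d$~\cite{Matiyasevich}. From such a system we build a program that
refutes one candidate after the other. We show that it has an infinite
execution if there is no solution, and a termination argument of the stated
form if there is one. This proves the theorem.

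A \emph{candidate} is a tuple $(B,z_1,\dots,z_d)$ with $0\le z_j\le B$. We
order candidates lexicographically. A \emph{test} $e$ is a product equation
$z_az_b=z_c$ together with a sign $\epsilon_e\in\{1,-1\}$. A state holds a
tuple $(B,z)$ and two counters $i_e,w_e$ for each test. It is \emph{proper} if
$(B,z)$ is a candidate, $0\le i_e\le B$ and $0\le w_e\le2B$ for all $e$, and at
most one test has a non-zero counter. The stem sets all variables to zero. The
loop has two kinds of transitions, both between proper states.
\begin{description}
\item[Count.] For one test $e$, add $1$ to $i_e$ and add $z_a$ to $w_e$.
\item[Advance.] Pass to the next candidate and set all counters to zero. This
is allowed if $z$ violates a linear equation. It is also allowed if, for some
test $e$, the counters of all other tests are zero and
\[
(\epsilon_e=1\land i_e\le z_b\land w_e>z_c)\quad\text{or}\quad
(\epsilon_e=-1\land i_e\ge z_b\land w_e<z_c).
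\]
\end{description}
This relation is a Boolean combination of linear inequalities.

Suppose that there is no solution. Then each candidate violates some equation.
If that equation is linear, we advance at once. If $z_az_b>z_c$, we count with
the positive test until $w_e$ first exceeds $z_c$, and then advance. If
$z_az_b<z_c$, we count $z_b$ times with the negative test, and then advance.
All states on the way are proper, so the execution is infinite.

Now let $z^*$ be a solution. Choose $B^*\ge1$ such that $(B^*,z^*)$ is a
candidate, and put $Q=B^*+1$. Consider the linear terms
\[
\mu=BQ^d+\sum_{j=1}^d z_jQ^{d-j},
\qquad\qquad
u=\sum_e\epsilon_e\,(z^*_a\,i_e-w_e),
\]
where $a$ is the index of the first factor of $e$. Let $\mu^*$ be the value of
$\mu$ at $(B^*,z^*)$. The term $\mu$ increases strictly along the candidates
with $B\le B^*$. For a candidate with $B>B^*$ we have $\mu-\mu^*\ge B-B^*$,
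because $\mu^*<Q^{d+1}$. So every candidate other than $(B^*,z^*)$ satisfies
$\mu\ne\mu^*$ and $B\le Q\,|\mu-\mu^*|$. In a proper state,
$|u|\le(Q+1)B$. Hence, for proper states, the inequality
\[
I:\qquad (Q+1)^2(\mu^*-\mu)+u\ \ge\ 0
\]
holds exactly if the candidate precedes $(B^*,z^*)$, or equals it and $u\ge0$.

The inequality $I$ holds after the stem. Counting keeps the candidate, and at
$(B^*,z^*)$ it also keeps $u$. Advancing from an earlier candidate does not
pass $(B^*,z^*)$ and sets $u$ to zero. Advancing from $(B^*,z^*)$ requires
$u<0$, since $z^*$ satisfies all equations. So $I$ is an inductive invariant.

Finally, let $f=Q(\mu^*-\mu)+B^*-\sum_e i_e$. It is non-negative on proper
states that satisfy $I$. From such a state, counting lowers $f$ by $1$, and
advancing lowers it by at least $Q-B^*=1$. So $f$ is a linear ranking function
with supporting invariant $I$. \qed
\end{proof}

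\section{Conclusion}

Synthesis from linear templates over the integers can be made halting and
complete, although the solvability of its constraints is undecidable. The price
is a slightly larger class of proofs, in which linear inequalities may
degenerate to lexicographic ones. The result holds for safety in general. It
holds for termination when the ranking function is a non-negative combination
of given integer terms that the invariant keeps non-negative, and in particular
when its lower bound follows from the loop and from non-decreasing invariants.

Our cutoff is far too large to be used directly, and we have not implemented
the method. Two questions remain open. The first is the true size of the
cutoff, which lies between two and four exponentials. The second concerns
conjunctive lasso programs, to which Theorem~\ref{thm:limit} does not apply. We
do not know whether the third condition of Corollary~\ref{cor:term} can be
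dropped for them.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BenAmram} A.~M.~Ben-Amram. The hardness of finding linear ranking
functions for lasso programs. In \emph{GandALF}, 2014. arXiv:1408.5955.

\bibitem{BG} A.~M.~Ben-Amram and S.~Genaim. Ranking functions for
linear-constraint loops. \emph{J.~ACM}, 61(4), 2014.

\bibitem{BGW} T.~Bogart, J.~Goodrick, and K.~Woods. Parametric Presburger
arithmetic: logic, combinatorics, and quasi-polynomial behavior.
\emph{Discrete Analysis}, 2017.

\bibitem{BombieriGubler} E.~Bombieri and W.~Gubler.
\emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{BMS} A.~R.~Bradley, Z.~Manna, and H.~B.~Sipma. Linear ranking with
reachability. In \emph{CAV}, 2005.

\bibitem{BMSint} A.~R.~Bradley, Z.~Manna, and H.~B.~Sipma. Termination analysis
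of integer linear loops. In \emph{CONCUR}, 2005.

\bibitem{CF} P.~Chini and F.~Furbach. Petri net invariant synthesis.
arXiv:2105.03096, 2021.

\bibitem{CSS} M.~Col\'on, S.~Sankaranarayanan, and H.~B.~Sipma. Linear
invariant generation using non-linear constraint solving. In \emph{CAV}, 2003.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Parametric integer programming in
fixed dimension. \emph{Math. Oper. Res.}, 33(4), 2008.

\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous
Diophantine approximation in combinatorial optimization.
\emph{Combinatorica}, 7(1), 1987.

\bibitem{GS} S.~Ginsburg and E.~H.~Spanier. Semigroups, Presburger formulas,
and languages. \emph{Pacific J. Math.}, 16(2), 1966.

\bibitem{HHLP} M.~Heizmann, J.~Hoenicke, J.~Leike, and A.~Podelski. Linear
ranking for linear lasso programs. In \emph{ATVA}, 2013. arXiv:1401.5347.

\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free
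convex bodies. \emph{Ann. of Math.}, 128(3), 1988.

\bibitem{Karimov} T.~Karimov. Termination is undecidable for linear constraint
loops over the integers. arXiv:2612.41275.

\bibitem{KP} L.~Khachiyan and L.~Porkolab. Integer optimization on convex
semialgebraic sets. \emph{Discrete Comput. Geom.}, 23(2), 2000.

\bibitem{Lenstra} H.~W.~Lenstra, Jr. Integer programming with a fixed number of
variables. \emph{Math. Oper. Res.}, 8(4), 1983.

\bibitem{Matiyasevich} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}.
MIT Press, 1993.

\bibitem{Monniaux} D.~Monniaux. The existence of polyhedral invariants is
undecidable for linear systems. arXiv:2609.31146, 2026.

\bibitem{PR} A.~Podelski and A.~Rybalchenko. A complete method for the
synthesis of linear ranking functions. In \emph{VMCAI}, 2004.

\bibitem{Schrijver} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Shoham} S.~Shoham. Undecidability of inferring linear integer
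invariants. arXiv:1812.01069, 2018.

\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan. On the termination of linear
constraint loops. arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
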